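# Convex Markov Decision Processes in Sample-optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation, exploration and safe control all ask an agent to minimize a convex function of its state-action frequencies, often under convex constraints. Existing methods for these *convex MDPs* either solve many ordinary MDPs in turn, or take cheap stochastic gradient steps and pay the square of the horizon in samples. We show that neither cost is necessary. Given a generative model with $m$ state-action pairs, our algorithm finds an $\varepsilon$-optimal, $\varepsilon$-feasible stationary policy using $\widetilde O(mH/\varepsilon^2)$ samples and time, $\widetilde O(H/\varepsilon^2)$ subgradient evaluations, and $\widetilde O(m)$ memory. Here $H$ is the effective horizon of a discounted problem or the mixing time of an average-reward problem. The sample and time bounds are optimal up to logarithms, and the algorithm attains this rate without knowing $H$. It plays two online learners against each other, one of which is preconditioned by a sparse graph Laplacian built from sampled transitions.

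## 1 Introduction

Many goals in reinforcement learning (RL) cannot be expressed by a fixed reward. Matching an expert, exploring with maximum entropy and respecting cost budgets are instead convex problems over the *occupancy measure*, the long-run distribution of states and actions (Altman, 1999; Hazan et al., 2019; Zahavy et al., 2021). Does this generality require more samples, time or memory than ordinary RL?

For a single linear objective the benchmark is well understood. With $m$ state-action pairs, horizon $H$ and per-step accuracy $\varepsilon$, the minimax number of calls to a generative model is $\widetilde\Theta(mH/\varepsilon^2)$ (Azar et al., 2013; Li et al., 2020; Zurek and Chen, 2024). Variance-reduced value iteration matches this in time, with $\widetilde O(m)$ memory, when $\varepsilon$ is small enough (Sidford et al., 2018; Jin et al., 2024). Recent model-free methods reach the minimax sample size at every accuracy and for average rewards (Zurek and Chen, 2026; arXiv:2612.20059).

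Beyond linear objectives, the available methods fall into three groups.

- *Model-based methods* achieve near-optimal sample sizes for constrained MDPs (Vaswani et al., 2022; Wei et al., 2026). They store an empirical transition model and plan in it repeatedly.
- *Reductions* mix the policies returned by an ordinary MDP solver (Hazan et al., 2019; Zahavy et al., 2021). A fixed number of linear constraints can be handled by searching over multipliers, but with many constraints the standard reduction makes about $1/\varepsilon^2$ calls. Nonlinear objectives can be worse. Even with one state, a mixture of deterministic policies needs $\Omega(m)$ components to approximate the uniform occupancy measure in $\ell_1$.
- *Stochastic primal-dual methods* work directly with occupancy measures, handle constraints naturally and use $O(m)$ memory (Wang, 2020; Cheng et al., 2020; Jin and Sidford, 2020). The bound of Jin and Sidford for constrained problems is $\widetilde O(mH^2/\varepsilon^2)$, a factor $H$ above the benchmark, and their step sizes depend on $H$.

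We give a primal-dual method that meets the benchmark in samples and time, with $\widetilde O(m)$ memory, for arbitrary $\ell_1$-Lipschitz convex objectives and constraints (Theorem 5). To our knowledge it is the first to do so. With $J$ linear constraints, its total running time is $\widetilde O((mH+J)/\varepsilon^2)$.

The extra factor $H$ in earlier primal-dual bounds comes from measuring a value function by its range. We measure it by its squared change along a transition. A value function with range $H$ has average squared change $O(H)$, rather than $H^2$, and we construct two learners whose regrets depend on this smaller quantity.

## 2 Preliminaries

An MDP has a set $\mathcal S$ of $n$ states, $m\ge\max\{n,2\}$ state-action pairs, and an unknown kernel $P(s'|s,a)$. A *policy* $\pi(a|s)$ is stationary and may be randomized. It induces a Markov chain $P_\pi$ with stationary distribution $d^\pi$, which is unique under (A3) below. Its occupancy measure is $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$.

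Let $\Delta$ be the simplex over state-action pairs. For convex $f,g:\Delta\to\mathbb R$, the convex MDP is
$$
\mathrm{OPT}=\min_\pi\{f(\mu^\pi):\ g(\mu^\pi)\le0\}.\tag{1}
$$
Any number of constraints can be merged into $g$ by taking their maximum, and $g=0$ gives the unconstrained problem. A policy is an *$\varepsilon$-solution* if $f(\mu^\pi)\le\mathrm{OPT}+\varepsilon$ and $g(\mu^\pi)\le\varepsilon$.

**Saddle-point Formulation.** For $\mu\in\Delta$, write $b\sim\mu$ for the random vector $b=\mathbf 1_{s'}-\mathbf 1_s$, where $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. For $w\in\mathbb R^{\mathcal S}$, define the *imbalance*, the *energy* and the *Laplacian*
$$
I_\mu(w)=\mathbb E[b^\top w],\qquad D_\mu(w)=\mathbb E[(b^\top w)^2]=w^\top L_\mu w,\qquad L_\mu=\mathbb E[bb^\top].
$$
All three are linear in $\mu$. The occupancy measures form the convex set
$$
\mathcal K=\{\mu\in\Delta:I_\mu(w)=0\text{ for all }w\}.
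$$
Minimizing a convex $F$ over $\mathcal K$ is therefore the game $\min_{\mu\in\Delta}\sup_w F(\mu)+I_\mu(w)$. We call the $\mu$-player the *actor* and the $w$-player the *critic*. A fully supported $\mu$ defines a policy $\pi[\mu](a|s)\propto\mu(s,a)$.

**Notations.** Given a number of rounds $T\ge2$ and a confidence level $\delta\in(0,1/2]$, put
$$
\ell=8\log(mT/\delta),\qquad \theta=\frac1{20\ell},\qquad\lambda=\frac{8\ell}n,\qquad C_0=36000 .
$$
Constants are not optimized. For iterates $\mu_t$ we abbreviate $I_{\mu_t},D_{\mu_t},L_{\mu_t}$ to $I_t,D_t,L_t$, and set $\bar\mu=\frac1T\sum_{t=1}^T\mu_t$. We write $\|x\|_M^2=x^\top Mx$. The notation $\widetilde O$ suppresses polylogarithmic factors in the problem parameters and $1/\delta$. Time counts arithmetic operations, elementary functions and samples at unit cost. Memory counts stored numbers.

**Assumptions.**

- **(A1)** *(generative model)* For any $(s,a)$ we can draw an independent sample from $P(\cdot|s,a)$.
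- **(A2)** *(objectives)* Problem (1) is feasible. At any $\mu\in\Delta$, an oracle returns the values of $f$ and $g$ and subgradients with entries in $[-1,1]$. In particular, both functions are $1$-Lipschitz in $\ell_1$.
- **(A3)** *(horizon)* There is $H\ge1$ such that, for every policy $\pi$ and every $c\in[0,1]^{\mathcal S}$, the equation $h+\rho\mathbf 1=c+P_\pi h$ has a solution with $\rho\in\mathbb R$ and $h\in[0,H]^{\mathcal S}$.

Under (A3), every stationary distribution $d$ of $P_\pi$ satisfies $d^\top c=\rho$ for all $c$, which gives uniqueness. The assumption covers both standard settings.

*Average reward.* Suppose every policy has total-variation mixing time at most $t_{\rm mix}$. A shift of $h=\sum_{k\ge0}(P_\pi^kc-\rho\mathbf 1)$ gives (A3) with $H=2t_{\rm mix}$.

*Discounted reward.* Given a discount $\gamma$ and an initial distribution $q$ that we can sample, replace $P(\cdot|s,a)$ by $\gamma P(\cdot|s,a)+(1-\gamma)q$. Then $\mu^\pi$ is the normalized discounted occupancy measure. Taking $h$ to be the discounted value function gives (A3) with $H=1/(1-\gamma)$. In units of unnormalized return, $mH/\varepsilon^2$ becomes the familiar $m(1-\gamma)^{-3}\varepsilon^{-2}$.

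## 3 Convex MDPs in Sample-optimal Time

Section 3.1 isolates a regret inequality that is enough to recover a good policy. Section 3.2 constructs an actor and a critic that satisfy it at nearly linear cost per round. Section 3.3 adds the constraints and removes the need to know $H$.

### 3.1 From Convex MDPs to Online Learning

The actor does not know $\mathcal K$, so $\bar\mu$ need not be the occupancy measure of any policy. We must show both that $F(\bar\mu)$ is small and that running $\pi[\bar\mu]$ nearly reproduces $\bar\mu$. One inequality gives both conclusions.

**Theorem 1.** *Let $F$ be convex on $\Delta$ and $1$-Lipschitz in $\ell_1$. Let $\mu_1,\dots,\mu_T\in\Delta$ have full support, and let $c_t\in\partial F(\mu_t)$. Suppose that for some $\eta,r>0$,*
$$
\frac\eta T\sum_{t=1}^T\langle c_t,\mu_t-\mu\rangle+I_{\bar\mu}(u)-1000D_{\bar\mu}(u)\le\eta r
\qquad\text{for all }\mu\in\mathcal K,\ u\in[0,\theta]^{\mathcal S}.\tag{2}
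$$
*Then $F(\bar\mu)\le\min_{\mathcal K}F+r$. If also $\eta H\le1/(C_0\ell)$, then*
$$
\|\bar\mu-\mu^{\pi[\bar\mu]}\|_1\le r+2C_0\eta H .
$$

The proof is in Appendix A. It tests (2) with a solution of the Poisson equation plus a small multiple of its square. The imbalance of the square cancels the energy term. This plays the role of the total-variance argument of Azar et al. (2013), and it applies even when $\bar\mu\notin\mathcal K$.

### 3.2 Algorithms for the Two Players

The actor keeps a betting wealth $W_t(s,a)$ for each pair. It multiplies this wealth by one plus a sampled temporal difference, and plays in inverse proportion to it. This is a variant of the product updates used for second-order regret and coin betting (Cesa-Bianchi et al., 2007; Orabona and Pál, 2016). Its regret grows with the energy $D_t(w_t)$ of the critic's moves.

The critic pays for that term by maximizing $I_t-4D_t$ in place of $I_t$. Damping one player to cancel the other's variance is an idea of Jacobsen and Cutkosky (2023) and Neu and Okolo (2024), who use a fixed regularizer. Here the damping must follow the unknown, changing Laplacian $L_t$.

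We therefore use full-matrix adaptive regularization (Hazan et al., 2007; Duchi et al., 2011), with a matrix $\Lambda_t$ comparable to $\lambda \mathrm{Id}+\sum_{k\le t}L_k$. Online row sampling (Cohen et al., 2016) keeps this matrix sparse. An additional $\cosh$ regularizer keeps the critic bounded without projections.

> **Algorithm 1: Grow$(\Lambda,\mu)$**
>
> 1. Build a sketch that gives, for every $b=\mathbf 1_{s'}-\mathbf 1_s$, an estimate $\hat R(b)$ between $b^\top\Lambda^{-1}b$ and $2b^\top\Lambda^{-1}b$.
> 2. Draw $n$ independent vectors $b\sim\mu$. Keep each with probability $2\ell\hat R(b)/n$.
> 3. Return $\Lambda+\sum_{b\text{ kept}}bb^\top/(2\ell\hat R(b))$.

We always have $\Lambda\succeq\lambda\mathrm{Id}$, so $\hat R(b)\le4/\lambda$ and the probabilities in step 2 are at most one.

> **Algorithm 2: Play$(\eta,T)$**, for $0<\eta\le1/8$
>
> Set $W_0=\mathbf 1$, $w_0=Y_0=0$, $\mu_0$ uniform, and $\Lambda_0=\text{Grow}(\lambda\mathrm{Id},\mu_0)$. For $t=1,\dots,T$:
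>
> 1. Play $\mu_t\propto1/W_{t-1}$ and receive a cost vector $c_t\in[-1,1]^m$.
> 2. Set $\Lambda_t=\text{Grow}(\Lambda_{t-1},\mu_t)$.
> 3. Draw fresh $b_1,\dots,b_n\sim\mu_t$. Set $y_t=\frac1n\sum_i(1-8b_i^\top w_{t-1})b_i$ and $Y_t=Y_{t-1}+y_t$.
> 4. Compute $w_t$ within $\ell_\infty$-distance $1/(100T)$ of $w_t^\circ=\arg\max_w\langle Y_t,w\rangle-\psi_t(w)$, where
> $$\psi_t(w)=50\|w\|_{\Lambda_t}^2+\frac\theta n\sum_s\big(\cosh(w(s)/\theta)-1\big).$$
> 5. For each $(s,a)$, draw a fresh $s'\sim P(\cdot|s,a)$ and set
> $$x_t(s,a)=\eta c_t(s,a)+w_t(s')-w_t(s),\qquad W_t(s,a)=W_{t-1}(s,a)(1+x_t(s,a)).$$
>
> Return $\bar\mu$.

The costs may depend arbitrarily on the past. The sketch and step 4 use randomized linear algebra. In the following propositions we assume that these routines return correct answers, and Appendix B accounts for their failure probability.

**Proposition 2 (actor).** *With probability at least $1-(m+1)e^{-\ell}$, for all $\mu\in\mathcal K$,*
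$$
\eta\sum_{t=1}^T\langle c_t,\mu_t-\mu\rangle+\sum_{t=1}^T\big[I_t(w_t)-3D_t(w_t)\big]\le3\eta^2T+3\ell .
$$

**Proposition 3 (critic).** *With probability at least $1-(4n\ell+T+4)e^{-\ell}$, for all $u\in[0,\theta]^{\mathcal S}$,*
$$
T\big[I_{\bar\mu}(u)-1000D_{\bar\mu}(u)\big]\le\sum_{t=1}^T\big[I_t(w_t)-3D_t(w_t)\big]+52\ell .
$$
*On the same event, $\Lambda_T$ has $O(n\ell^2)$ nonzero entries and operator norm $O(\ell+T)$.*

**Proposition 4 (cost).** *Each round uses at most $3m$ samples. On the event of Proposition 3, it takes $O(m)+\widetilde O(n)$ time and memory.*

These are proved in Appendices C–E. We combine them by adding the two regrets. This step is classical (Nemirovski et al., 2009), and Jacobsen and Chan (2021) use it with betting learners and second-order regret bounds for policy evaluation. In our case every term involving $w_t$ cancels, and (2) holds with
$$
r=r_\eta:=3\eta+\frac{60\ell}{\eta T}.\tag{3}
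$$
The quantity $r_\eta$ does not involve $H$, so the learner can compute it.

### 3.3 From Online Learning to Constrained Policies

We handle the constraint by bisection on the level $\alpha$ in
$$
F_\alpha(\mu)=\max\{f(\mu)-\alpha,\ g(\mu)\}.
$$
To choose $\eta$, we try a geometric grid. For each grid point we simulate the resulting policy and measure how far its frequencies are from $\bar\mu$. Zurek and Chen (2025) similarly select a horizon using observable error bounds, for linear objectives.

> **Algorithm 3: Solve$(T,\delta)$**
>
> For each power of two $\eta\in[1/(8T),1/8]$:
>
> 1. Set $\alpha_\pm=f(\mu_0)\pm2$, with $\mu_0$ uniform. Run Algorithm 2 with oracle subgradients $c_t\in\partial F_{\alpha_+}(\mu_t)$, and store the output as $\bar\mu_\eta$.
> 2. Repeat $\lceil\log_2(4T)\rceil$ times: run Algorithm 2 on $F_\alpha$ with $\alpha=(\alpha_-+\alpha_+)/2$. If $F_\alpha(\bar\mu)\le r_\eta$, set $\alpha_+=\alpha$ and $\bar\mu_\eta=\bar\mu$. Otherwise set $\alpha_-=\alpha$.
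> 3. Simulate $\pi_\eta=\pi[\bar\mu_\eta]$ for $nT$ steps from any state. With $\hat\nu$ the empirical state distribution, set $\hat\mu_\eta(s,a)=\hat\nu(s)\pi_\eta(a|s)$.
>
> Return the $\pi_\eta$ with the smallest score $2r_\eta+\|\bar\mu_\eta-\hat\mu_\eta\|_1$.

**Theorem 5.** *Under (A1)–(A3), with probability at least $1-\delta$, Algorithm 3 returns an $O(\varepsilon_T)$-solution of (1), where*
$$
\varepsilon_T=\sqrt{\frac{H\ell}T}+\frac{H\ell^2}T .
$$
*It uses $O(mT\log^2T)$ samples, $O(T\log^2T)$ oracle calls, $\widetilde O(mT)$ additional time, and $O(m)+\widetilde O(n)$ memory. It is not given $H$.*

Thus a budget $T=\widetilde O(H/\varepsilon^2)$ yields an $\varepsilon$-solution for every $\varepsilon\in(0,1]$. If an oracle call takes $\widetilde O(m)$ time, the total time is $\widetilde O(mH/\varepsilon^2)$. This includes $\ell_1$ imitation of a given occupancy measure. It also includes maximum-entropy exploration, since replacing $x\log x$ by $(x+\sigma)\log(x+\sigma)$ with polynomially small $\sigma$ gives subgradients of logarithmic size.

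In the next two corollaries, $\varepsilon\in(0,1]$ and an upper bound $H$ are given.

**Corollary 6 (exact feasibility).** *Suppose some policy has $g(\mu^\pi)\le-\zeta$ for a known $\zeta\in(0,1]$. Then a budget $T=\widetilde O(H/(\varepsilon\zeta)^2)$ suffices to find, with probability $1-\delta$, a policy with $f(\mu^\pi)\le\mathrm{OPT}+\varepsilon$ and $g(\mu^\pi)\le0$.*

For one linear constraint, this is the sample rate that Vaswani et al. (2022) proved optimal, now attained without storing a model. With many linear constraints, we can also avoid evaluating all of them in every round.

**Corollary 7 (many constraints).** *Let $f(\mu)=\langle a_0,\mu\rangle$ and $g(\mu)=\max_{1\le j\le J}\langle a_j,\mu\rangle$, where each entry of $a_j\in[-1,1]^m$ can be read in unit time. An $\varepsilon$-solution can be found with probability $1-\delta$ using $\widetilde O(mH/\varepsilon^2)$ samples, $\widetilde O((mH+J)/\varepsilon^2)$ total time, and $\widetilde O(m+J)$ working memory.*

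The theorem and both corollaries are proved in Appendix F.

## 4 Lower Bounds

Part (a) below is the standard best-arm bound, included to show optimality under exactly our assumptions. Part (b) explains why (A3) refers to all policies. For linear objectives, $H$ can be replaced by the span of the optimal bias, and hence by the diameter (Zurek and Chen, 2024). For convex objectives the diameter is not enough.

**Proposition 8.** *Consider algorithms that draw at most $N$ samples, possibly adaptively, and return a stationary $\varepsilon$-solution with probability at least $2/3$.*

*(a) For $m\ge9$, $H\ge2$ and $\varepsilon\le1/32$, we need $N=\Omega(mH/\varepsilon^2)$ under (A1)–(A3), even for linear $f$ and $g=0$.*

*(b) For $\varepsilon\le1/400$, we need $N=\Omega(\varepsilon^{-3})$ on MDPs with two states, two actions per state and diameter one, for a fixed convex $f$ and $g=0$.*

The proof is in Appendix G. The instances in (b) have $H=\Theta(1/\varepsilon)$, so Theorem 5 is tight on them too, up to logarithms.

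## 5 Conclusion

With a generative model, convex objectives and constraints can be handled at the minimax sample size of an ordinary MDP, in nearly linear time and with nearly linear memory. The only transition data kept between rounds is a weighted graph with $\widetilde O(n)$ edges, which serves as a preconditioner.

Three questions remain. First, our algorithm samples every pair in every round, and it would be useful to obtain the same guarantees from a single trajectory. Second, we do not know whether $\widetilde O(1/\varepsilon^2)$ subgradient calls suffice at the same running time. Finally, Proposition 8 leaves open a bound that depends only on the mixing time of an optimal policy.

## A Proof of Theorem 1

We first construct the test functions.

**Lemma 9.** *Fix a policy $\pi$ and $0<\eta\le1/(C_0\ell H)$. There is a family of at most $2^n$ functions in $[0,\theta]^{\mathcal S}$ with the following property. For every $\mu\in\Delta$ of the form $\mu(s,a)=\nu(s)\pi(a|s)$, some member $u$ satisfies*
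$$
I_\mu(u)-1000D_\mu(u)\ge2\eta\big(\|\mu-\mu^\pi\|_1-C_0\eta H\big).
$$

*Proof:* For $U\subseteq\mathcal S$, apply (A3) to the indicator $c=\mathbf 1_U$ and put $v=H\mathbf 1-h$. Then
$$
v\in[0,H]^{\mathcal S},\qquad P_\pi v-v=\mathbf 1_U-d^\pi(U)\mathbf 1 .
$$
Let $\kappa=C_0\eta$ and $u_U=\eta(4v+\kappa v^2)$. Since $\kappa H\le1$, we have $0\le u_U\le5\eta H\le\theta$. The map from $v(s)$ to $u_U(s)$ is $6\eta$-Lipschitz on $[0,H]$, so
$$
1000D_\mu(u_U)\le36000\eta^2D_\mu(v)=\eta\kappa D_\mu(v).
$$

Given $\mu$, choose $U=\{s:\nu(s)>d^\pi(s)\}$. Then
$$
I_\mu(v)=\nu(U)-d^\pi(U)=\tfrac12\|\mu-\mu^\pi\|_1 .
$$
Expanding $v(s')^2-v(s)^2$ around $v(s)$ gives
$$
I_\mu(v^2)=D_\mu(v)+2\sum_s\nu(s)v(s)\big(\mathbf 1_U(s)-d^\pi(U)\big)\ge D_\mu(v)-2H .
$$
Substitute the last two displays into $I_\mu(u_U)=4\eta I_\mu(v)+\eta\kappa I_\mu(v^2)$ and subtract the bound on $1000D_\mu(u_U)$. The terms in $D_\mu(v)$ cancel, leaving the claim. ∎

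*Proof of Theorem 1:* By convexity, for every $\mu\in\mathcal K$,
$$
\frac1T\sum_t\langle c_t,\mu_t-\mu\rangle\ge F(\bar\mu)-F(\mu).\tag{4}
$$
Taking $u=0$ in (2) proves the first claim.

For the second, let $\pi=\pi[\bar\mu]$ and $E=\|\bar\mu-\mu^\pi\|_1$. Apply (2) with $\mu=\mu^\pi$ and the function that Lemma 9 provides for $\bar\mu$. The right side of (4) is at least $-E$, so
$$
-E+2(E-C_0\eta H)\le r .\qquad∎
$$

## B Basic Tools

**Linear algebra routines.** We use two published results. Let $M$ be a weighted graph Laplacian plus a positive diagonal matrix, with $k$ nonzero entries.

- Given $y$ and $\iota>0$, one can compute $x$ with $\|x-M^{-1}y\|_M\le\iota\|M^{-1}y\|_M$ in time $\widetilde O(k\log(1/\iota))$ (Spielman and Teng, 2014).
- If the weights have polynomially bounded ratios, one can build in time $\widetilde O(k)$ a sketch that returns any effective resistance within a factor of two, from above, in time $\widetilde O(1)$ (Spielman and Srivastava, 2011).

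The second result implements step 1 of Algorithm 1. Indeed, $b^\top\Lambda^{-1}b$ is the effective resistance between $s$ and $s'$ after adding a vertex joined to every state with weight $\lambda$.

Both routines depend polylogarithmically on the inverse failure probability, and their memory is bounded by their time. We make their total failure probability in one run at most $e^{-\ell}$. In the analysis, any failed output is replaced by a correct one. The actual and analyzed runs then agree except with probability $e^{-\ell}$.

**Concentration.** Throughout, $\mathbb E_*$ denotes expectation conditional on everything drawn before the variable in question.

**Lemma 10.** *For a finite adapted sequence with $|X_i|\le1$ and any $\omega>0$, with probability at least $1-e^{-\omega}$,*
$$
\sum_i(X_i-\mathbb E_*X_i)\le\sum_i\mathbb E_*X_i^2+\omega .
$$
*If $X_i\in[0,1]$, this implies $\sum_iX_i\le2\sum_i\mathbb E_*X_i+\omega$.*

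*Proof:* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_i(X_i-\mathbb E_*X_i-\mathbb E_*X_i^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Boundedness.** The following bounds hold on every path.

**Lemma 11.** *For all $1\le t\le T$, we have $\|w_t\|_\infty\le1/16$, $\|x_t\|_\infty\le1/4$ and $\mu_t\le2\mu_{t-1}$ entrywise. In particular, $L_t\preceq2L_{t-1}$.*

*Proof:* Suppose the bound on $w_k$ holds for $k<t$. Then every factor $1-8b_i^\top w_k$ lies in $[0,2]$, so $\|Y_t\|_\infty\le2T$. The exact maximizer satisfies
$$
100\Lambda_tw_t^\circ+\tfrac1n\sinh(w_t^\circ/\theta)=Y_t .\tag{5}
$$
The matrix $\Lambda_t$ is a Laplacian plus $\lambda\mathrm{Id}$. At a coordinate where $|w_t^\circ|$ is largest, the two terms on the left therefore have the same sign. Hence
$$
\|w_t^\circ\|_\infty\le\theta\operatorname{arsinh}(2nT)\le\theta\ell=1/20 .
$$
This gives $\|w_t\|_\infty\le1/16$ and $\|x_t\|_\infty\le1/4$.

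Each wealth is thus multiplied by a number in $[3/4,5/4]$, so a normalized weight grows by a factor of at most $5/3$ per round. Also $\mu_1=\mu_0$. ∎

## C The Preconditioner

The distributions $\mu_t$ depend on earlier sampling decisions, so we need a sparsification guarantee for adaptive streams. Goranci et al. (2026) proved that online row sampling has such a guarantee, using a matrix martingale inequality with an evolving normalization. We give a direct proof of the constant-factor, batched version needed here.

Let $V_t=2\lambda\mathrm{Id}+\sum_{k=0}^tL_k$.

**Lemma 12.** *With probability at least $1-(4n\ell+1)e^{-\ell}$:*

*(i) $V_t/3\preceq\Lambda_t\preceq4V_t$ for $0\le t\le T$.*

*(ii) $L_t\preceq6\Lambda_{t-1}$ for $1\le t\le T$, and $\sum_{t=1}^T\operatorname{tr}(\Lambda_{t-1}^{-1}L_t)\le6n\ell$.*

*(iii) Algorithm 1 keeps $O(n\ell^2)$ vectors in total.*

*Proof:* For symmetric $X$ and $A\succ0$, define
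$$
\Psi(X,A)=\operatorname{tr}\exp(A^{-1/2}XA^{-1/2})-\log\det A .
$$

**The potential decreases in $A$.** Let $A\preceq A'$. By continuity we may assume that $X$ is invertible. Passing from $A$ to $A'$ applies to $A^{-1/2}XA^{-1/2}$ a congruence by $B=A'^{-1/2}A^{1/2}$, and $BB^\top\preceq\mathrm{Id}$.

By Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9), such a congruence multiplies the $j$th ordered eigenvalue $z_j$ by some $\sigma_j\in(0,1]$. Taking determinants gives $\prod_j\sigma_j=\det A/\det A'$.

For every real $z$, the function $\sigma\mapsto e^{\sigma z}+\log\sigma$ is increasing on $(0,\infty)$, because $xe^x>-1$ for all $x$. Thus $e^{\sigma_jz_j}+\log\sigma_j\le e^{z_j}$. Summing over $j$ gives $\Psi(X,A')\le\Psi(X,A)$.

**Two supermartingales.** List the draws of Algorithm 1 in order. Let $Z_i$ be the matrix added by draw $i$, which is zero if the draw is discarded. For a draw in round $t$, set $A_i=\Lambda_{t-1}/(2\ell)$, with $\Lambda_{-1}=\lambda\mathrm{Id}$. The $A_i$ are predictable and nondecreasing, and
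$$
0\preceq Z_i\preceq A_i,\qquad\mathbb E_*Z_i=L_t/n .
$$
Define
$$
X_i=\sum_{j\le i}(Z_j-2\mathbb E_*Z_j),\qquad X_i'=\sum_{j\le i}(\tfrac12\mathbb E_*Z_j-Z_j).
$$
For a random matrix $0\preceq Z\preceq\mathrm{Id}$, the chord bounds on $e^{\pm z}$ over $[0,1]$ give
$$
\log\mathbb Ee^Z\preceq2\mathbb EZ,\qquad\log\mathbb Ee^{-Z}\preceq-\tfrac12\mathbb EZ .
$$
Lieb's inequality states that $\mathbb E\operatorname{tr}e^{Y+Z}\le\operatorname{tr}e^{Y+\log\mathbb Ee^Z}$ for fixed symmetric $Y$ and random symmetric $Z$ (Tropp, 2012, Corollary 3.3). Apply it after normalizing by $A_i$, and use the monotonicity just proved. It follows that $\Psi(X_i,A_i)$ and $\Psi(X'_i,A_i)$ are supermartingales.

**Part (i).** Call round $t$ *good* if $X_i\preceq\ell A_i$ and $X_i'\preceq\ell A_i$ at its last draw. Since $\ell A_i\preceq\Lambda_t/2$, in a good round
$$
\Lambda_t-\lambda\mathrm{Id}-2\sum_{k\le t}L_k\preceq\tfrac12\Lambda_t,\qquad
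\tfrac12\sum_{k\le t}L_k-\Lambda_t+\lambda\mathrm{Id}\preceq\tfrac12\Lambda_t .
$$
These rearrange to (i).

Stop at the end of the first round that is not good. Since $L_k\preceq2\,\mathrm{Id}$, until then $\Lambda_{t-1}\preceq8(\lambda+T)\mathrm{Id}$, and so $\log\det A_i-\log\det A_1\le n\ell$. The stopped process
$$
\Psi(X_i,A_i)+\Psi(X_i',A_i)+2\log\det A_1+2n\ell
$$
is therefore a nonnegative supermartingale. It starts at $2n+2n\ell\le4n\ell$, and it exceeds $e^\ell$ if a round is not good. By Markov's inequality, (i) fails with probability at most $4n\ell e^{-\ell}$.

**Part (ii).** By Lemma 11 and (i), $L_t\preceq2V_{t-1}\preceq6\Lambda_{t-1}$. Since $z\le2\log(1+z)$ on $[0,2]$,
$$
\sum_{t=1}^T\operatorname{tr}(\Lambda_{t-1}^{-1}L_t)\le3\sum_{t=1}^T\operatorname{tr}(V_{t-1}^{-1}L_t)\le6\log\frac{\det V_T}{\det V_0}\le6n\log\Big(1+\frac{T+1}\lambda\Big)\le6n\ell .
$$

**Part (iii).** Round $0$ keeps at most $n$ vectors. In round $t\ge1$, the conditional expected number kept is at most $4\ell\operatorname{tr}(\Lambda_{t-1}^{-1}L_t)$. By Lemma 10 and (ii), the total is at most $n+48n\ell^2+\ell$, outside a further event of probability $e^{-\ell}$. ∎

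## D Regret of the Two Players

### D.1 Proof of Proposition 2

Let $\bar x_t=\mathbb E_*x_t$, where the conditioning includes $c_t$ and $w_t$. For every $\mu\in\Delta$,
$$
\langle\mu,\bar x_t\rangle=\eta\langle c_t,\mu\rangle+I_\mu(w_t).\tag{6}
$$
For each pair, $W_t(s,a)\exp(-\sum_{k\le t}\bar x_k(s,a))$ is a nonnegative supermartingale. So, with probability at least $1-me^{-\ell}$,
$$
\log W_T(s,a)\le\sum_t\bar x_t(s,a)+\ell\qquad\text{for all }(s,a).
$$

Next let $Q_t=\langle\mu_t,1/(1+x_t)\rangle$, so that $\prod_tQ_t=\frac1m\sum_{s,a}1/W_T(s,a)$. We have $1/(1+x)\le1-x+\frac43x^2$ for $|x|\le1/4$, and $\mathbb E_*\langle\mu_t,x_t^2\rangle\le2\eta^2+2D_t(w_t)$. Hence
$$
\log\mathbb E_*Q_t\le-\langle\mu_t,\bar x_t\rangle+3\eta^2+3D_t(w_t).
$$
The product $\prod_t(Q_t/\mathbb E_*Q_t)$ has mean one, so it is at most $e^\ell$ with probability at least $1-e^{-\ell}$.

On both events, every pair satisfies
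$$
-\sum_t\bar x_t(s,a)-\ell-\log m\ \le\ \sum_t\log Q_t\ \le\ \ell+\sum_t\big[-\langle\mu_t,\bar x_t\rangle+3\eta^2+3D_t(w_t)\big].
$$
Average this over $(s,a)\sim\mu$ for any $\mu\in\mathcal K$. The proposition follows from (6), $I_\mu=0$ and $\log m\le\ell$. ∎

### D.2 Proof of Proposition 3

Let $\Phi_t=I_t-4D_t$, a concave quadratic with $\mathbb E_*y_t=\nabla\Phi_t(w_{t-1})$. Put
$$
\xi_t=y_t-\nabla\Phi_t(w_{t-1}),\qquad p_t=w_t-w_{t-1}.
$$
We intersect the event of Lemma 12 with the concentration events below. That lemma already gives the claims about $\Lambda_T$. For now, let $u\in[0,\theta]^{\mathcal S}$ have entries that are multiples of $1/T$.

Expanding $\Phi_t$ around $w_{t-1}$ and using Lemma 12(ii),
$$
\Phi_t(u)-\Phi_t(w_t)\le\langle y_t-\xi_t,u-w_t\rangle+4D_t(p_t)\le\langle y_t-\xi_t,u-w_t\rangle+24\|p_t\|_{\Lambda_{t-1}}^2 .
$$
Also $\langle\xi_t,p_t\rangle\le\frac14\|\xi_t\|^2_{\Lambda_{t-1}^{-1}}+\|p_t\|^2_{\Lambda_{t-1}}$. Therefore $\sum_t[\Phi_t(u)-\Phi_t(w_t)]$ is at most
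$$
\underbrace{\sum_t\big[\langle y_t,u-w_t\rangle+25\|p_t\|^2_{\Lambda_{t-1}}\big]}_{\mathrm{(I)}}
+\underbrace{\tfrac14\sum_t\|\xi_t\|^2_{\Lambda_{t-1}^{-1}}}_{\mathrm{(II)}}
+\underbrace{\sum_t\langle\xi_t,w_{t-1}-u\rangle}_{\mathrm{(III)}} .
$$

**Bounding (I).** Let $G_t(w)=\langle Y_t,w\rangle-\psi_t(w)$, $w_0^\circ=0$ and $p_t^\circ=w_t^\circ-w_{t-1}^\circ$. Since $\psi_t\ge\psi_{t-1}$ and $G_{t-1}$ is strongly concave with maximizer $w^\circ_{t-1}$,
$$
G_t(w_t^\circ)\le G_{t-1}(w_{t-1}^\circ)-50\|p_t^\circ\|_{\Lambda_{t-1}}^2+\langle y_t,w_t^\circ\rangle .
$$
Summing, and using $G_T(u)\le G_T(w_T^\circ)$ and $G_0(0)=0$, we obtain
$$
\sum_t\big[\langle y_t,u-w_t^\circ\rangle+50\|p_t^\circ\|^2_{\Lambda_{t-1}}\big]\le\psi_T(u).
$$

To pass to the computed iterates, use $\|y_t\|_1\le4$, $\|p_t-p_t^\circ\|_\infty\le1/(50T)$ and
$$
25\|p_t\|_{\Lambda_{t-1}}^2\le50\|p_t^\circ\|_{\Lambda_{t-1}}^2+50\|p_t-p_t^\circ\|_{\Lambda_{t-1}}^2 .
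$$
Lemma 12(i) gives $\|v\|_{\Lambda_t}^2\le(64\ell+16(T+1))\|v\|_\infty^2$ for all $v$. The total extra error is thus at most
$$
0.04+\frac{64\ell+16(T+1)}{50T}\le\ell .
$$

Since $L_0=L_1$, we have $\Lambda_T\preceq8\lambda\mathrm{Id}+8TL_{\bar\mu}$. As $\ell\ge8\log8$, it follows that
$$
\psi_T(u)\le400TD_{\bar\mu}(u)+8/\ell+\theta\le400TD_{\bar\mu}(u)+1 .
$$
Thus $\mathrm{(I)}\le400TD_{\bar\mu}(u)+2\ell$.

**Bounding (II).** In this step all norms are $\|\cdot\|_{\Lambda_{t-1}^{-1}}$. The vector $y_t$ averages $n$ conditionally independent terms, each of norm at most $2\sqrt{2/\lambda}=\sqrt{n/\ell}$. Hence
$$
\mathbb E_*\|\xi_t\|^2\le\min\Big\{1,\ \frac4n\operatorname{tr}(\Lambda_{t-1}^{-1}L_t)\Big\}.
$$
Changing one term changes $\|\xi_t\|$ by at most $2/\sqrt{n\ell}$. By McDiarmid's inequality, $\|\xi_t\|\le3$ for all $t$, except with probability $Te^{-2\ell}$.

Apply Lemma 10 to $\min\{\|\xi_t\|^2/9,1\}$ and use Lemma 12(ii). Except with probability $e^{-\ell}$, this gives $\sum_t\|\xi_t\|^2\le48\ell+9\ell$. Thus $\mathrm{(II)}\le15\ell$.

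**Bounding (III).** Apply Lemma 10 with $\omega=\ell$ to the $nT$ variables $\frac18(1-8b_i^\top w_{t-1})\,b_i^\top w_{t-1}$. Their conditional second moments are at most $D_t(w_{t-1})/16$, so
$$
\sum_t\langle\xi_t,w_{t-1}\rangle\le\tfrac12\sum_tD_t(w_{t-1})+8\ell\le\sum_tD_t(w_t)+8\ell .
$$
The last step uses $L_t\preceq2L_{t-1}$ and $w_0=0$.

Next apply Lemma 10 with $\omega=2n\ell$ to the variables $-(1-8b_i^\top w_{t-1})\,b_i^\top u$. There are at most $(T+1)^n\le e^{n\ell}$ grid points. So, except with probability $e^{-\ell}$, all of them satisfy
$$
-\sum_t\langle\xi_t,u\rangle\le4TD_{\bar\mu}(u)+2\ell .
$$

**Combining the bounds.** For every grid point $u$,
$$
T\big[I_{\bar\mu}(u)-408D_{\bar\mu}(u)\big]\le\sum_t\big[I_t(w_t)-3D_t(w_t)\big]+27\ell .
$$
Round a general $u\in[0,\theta]^{\mathcal S}$ down to a grid point $u'$. Then $|b^\top(u-u')|\le1/T$, so
$$
TI_{\bar\mu}(u)\le TI_{\bar\mu}(u')+1,\qquad D_{\bar\mu}(u')\le2D_{\bar\mu}(u)+2/T^2 .
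$$
This changes the coefficient $408$ to $816\le1000$ and adds at most $1+816/T\le25\ell$. The failure probabilities sum to at most $(4n\ell+T+4)e^{-\ell}$. ∎

## E Proof of Proposition 4

A round draws $m+2n$ transitions. Given the sparsity of $\Lambda_t$ and the routines of Appendix B, every step except step 4 takes $O(m)+\widetilde O(n)$ time and memory. The kept edges have weight between $1/n$ and $O(\ell+T)$, as the sketch requires.

For step 4 we use Newton's method in $\ell_\infty$, as in fast matrix scaling (Cohen et al., 2017), along a path of decreasing regularization. Put $M=100\theta\Lambda_t$, and for $\tau>0$ let $z(\tau)$ be the unique solution of
$$
Mz+\tau\sinh z=Y_t .
$$
By (5), $w_t^\circ=\theta z(1/n)$. As in Lemma 11, $\|z(\tau)\|_\infty\le\operatorname{arsinh}(2T/\tau)$.

We use the following maximum principle. For any positive diagonal matrix $\Gamma$,
$$
(M+\Gamma)x=\Gamma y\quad\Longrightarrow\quad\|x\|_\infty\le\|y\|_\infty .\tag{7}
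$$
It follows by inspecting a coordinate where $|x|$ is largest.

**The path moves slowly.** Differentiating in $\log\tau$ gives $(M+\Gamma)z'=-\Gamma\tanh z$, with $\Gamma=\tau\operatorname{diag}(\cosh z)$. By (7),
$$
\|z(\tau)-z(\tau')\|_\infty\le|\log(\tau/\tau')| .
$$

**Newton steps contract.** From a point $x$, set $\Gamma=\tau\operatorname{diag}(\cosh x)$ and solve $(M+\Gamma)x^+=Y_t-\tau\sinh x+\Gamma x$. With $z=z(\tau)$,
$$
(M+\Gamma)(x^+-z)=\tau\big[\sinh z-\sinh x-(z-x)\cosh x\big].
$$
Let $d=\|x-z\|_\infty\le1/2$. By the addition formula for $\sinh$, each entry of the bracket has magnitude at most $(e^d-1-d)\cosh x(s)\le0.6d^2\cosh x(s)$. So (7) gives $\|x^+-z\|_\infty\le0.6d^2$.

**The procedure.** Start at $\tau=8T$ and $x=0$, where the error is at most $1/4$. Decrease $\tau$ to $1/n$ by factors of $e^{1/4}$, shortening the last decrease if necessary. After each decrease, take one Newton step, solved to $\ell_\infty$-accuracy $1/(200T)$. The error is at most $1/2$ before each step and at most $1/4$ after it. At $\tau=1/n$, a further $O(\log T)$ steps reduce it to $1/(100T)$.

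There are $O(\log(nT))$ linear systems in total. Each is a Laplacian plus a positive diagonal, with $O(n\ell^2)$ nonzero entries. All iterates satisfy $\|x\|_\infty\le\log(5nT)+1$, so the eigenvalues lie between $1/n$ and a polynomial in $n,T,\ell$. Inverse-polynomial relative accuracy therefore suffices, and each solve takes $\widetilde O(n)$ time. ∎

## F Proofs for Section 3.3

### F.1 Proof of Theorem 5

One run of Algorithm 2 violates (2) or its resource bounds with probability at most
$$
(m+4n\ell+T+6)e^{-\ell}\le e^{-\ell/2}=(\delta/(mT))^4 .
$$
Each simulation below fails with probability at most $e^{-\ell}$. There are at most $(\log_2T+1)(\log_2T+5)\le3T^2$ runs and simulations, so all succeed with probability at least $1-\delta$.

The resource bounds follow from Proposition 4, because the runs are sequential and only the best candidate so far must be stored.

**Bisection.** By (A2), the initial interval contains $\mathrm{OPT}$. If $\alpha\ge\mathrm{OPT}$, then $\min_{\mathcal K}F_\alpha\le0$, and Theorem 1 gives $F_\alpha(\bar\mu)\le r_\eta$. The bisection therefore maintains $\alpha_-\le\mathrm{OPT}$ and $F_{\alpha_+}(\bar\mu_\eta)\le r_\eta$. It ends with $\alpha_+-\alpha_-\le1/T\le r_\eta$. For every $\eta$ in the grid, we obtain
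$$
f(\bar\mu_\eta)\le\mathrm{OPT}+2r_\eta,\qquad g(\bar\mu_\eta)\le r_\eta.\tag{8}
$$

**A good grid point.** Let
$$
\eta_0=\min\Big\{\sqrt{\ell/(HT)},\ 1/(C_0\ell H)\Big\}.
$$
If $\eta_0<1/T$, then $\varepsilon_T\ge1/C_0$. The theorem is then trivial, since every policy is a $2$-solution.

Otherwise the grid contains some $\eta_*\in[\eta_0/2,\eta_0]$, and $r_{\eta_*}+\eta_*H=O(\varepsilon_T)$. By Theorem 1,
$$
\|\bar\mu_{\eta_*}-\mu^{\pi_{\eta_*}}\|_1=O(\varepsilon_T).\tag{9}
$$

**The simulations.** Fix a grid point $\eta$ and condition on $\pi=\pi_\eta$. Let $s_0,\dots,s_N$ be the trajectory, where $N=nT$ and $\hat\nu$ is the empirical distribution of $s_0,\dots,s_{N-1}$.

For each function $u$ in the family of Lemma 9 for $(\pi,\eta_*)$, apply Lemma 10 to $X_k=u(s_k)-u(s_{k+1})$ with $\omega=n+\ell$. The $X_k$ telescope, while
$$
\sum_k\mathbb E_*X_k=-NI_{\hat\mu_\eta}(u),\qquad\sum_k\mathbb E_*X_k^2=ND_{\hat\mu_\eta}(u).
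$$
Except with probability $2^ne^{-n-\ell}\le e^{-\ell}$, every such $u$ satisfies
$$
I_{\hat\mu_\eta}(u)-D_{\hat\mu_\eta}(u)\le\frac{n+\ell+1}{nT}\le\frac{3\ell}T .
$$
Lemma 9 then gives
$$
\|\hat\mu_\eta-\mu^{\pi_\eta}\|_1\le C_0\eta_*H+\frac{3\ell}{2\eta_*T}=O(\varepsilon_T).\tag{10}
$$

**Selection.** By (9) and (10), the score of $\eta_*$ is $O(\varepsilon_T)$, and hence so is the score of the selected $\eta$. By (8) and the Lipschitz property, both $f(\mu^{\pi_\eta})-\mathrm{OPT}$ and $g(\mu^{\pi_\eta})$ are at most
$$
2r_\eta+\|\bar\mu_\eta-\hat\mu_\eta\|_1+\|\hat\mu_\eta-\mu^{\pi_\eta}\|_1=O(\varepsilon_T).\qquad∎
$$

### F.2 Proof of Corollary 6

Let $\varepsilon'=\varepsilon\zeta/3$ and replace $g$ by $g+\varepsilon'$. Mix an optimal occupancy measure with the strictly feasible one, giving the latter weight $\varepsilon'/\zeta$. The mixture lies in $\mathcal K$, satisfies the new constraint, and has objective at most $\mathrm{OPT}+2\varepsilon'/\zeta$.

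An $\varepsilon'$-solution of the new problem therefore has $g\le0$ and $f\le\mathrm{OPT}+\varepsilon$. Apply Theorem 5. ∎

### F.3 Proof of Corollary 7

We generate the costs by sampling, as in Grigoriadis and Khachiyan (1995). For a level $\alpha\in[-3,3]$, put $\tilde a_0=a_0-\alpha\mathbf 1$ and $\tilde a_j=a_j$ for $j\ge1$. Then $F_\alpha(\mu)=\max_j\langle\tilde a_j,\mu\rangle$, and all entries of the $\tilde a_j$ lie in $[-4,4]$.

Split the $T$ rounds into $B$ equal blocks, and run Hedge over $j\in\{0,\dots,J\}$ with one update per block. Let $q_k$ be its distribution in block $k$, and let $\mu^{(k)}$ be the average of $\mu_t$ over that block.

- In each round of block $k$, after $\mu_t$ is fixed, draw $j_t\sim q_k$ and set $c_t=a_{j_t}$.
- At the end of the block, draw one pair $(s,a)\sim\mu^{(k)}$ and give Hedge the gains $\tilde a_j(s,a)$.

For every $\mu\in\Delta$,
$$
\frac1T\sum_t\langle c_t,\mu_t-\mu\rangle\ge\frac1T\sum_t\langle\tilde a_{j_t},\mu_t\rangle-F_\alpha(\mu).
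$$
Let $r'=\sqrt{(\ell+\log(J+1))/B}$. By Azuma's inequality over the $j_t$, the average on the right is at least
$$
\frac1B\sum_k\sum_jq_k(j)\langle\tilde a_j,\mu^{(k)}\rangle-O(r').
$$
Hedge has regret $O(\sqrt{B\log(J+1)})$ on the sampled gains. Apply Azuma's inequality over the sampled pairs, once for Hedge and once for each $j$. This bounds the last display below by $F_\alpha(\bar\mu)-O(r')$. These events fail with total probability at most $e^{-\ell}$.

Thus (4) holds with slack $O(r')$. The proof of Theorem 1 uses the subgradient property only through (4), so its conclusions hold with $r_\eta+O(r')$ in place of $r$.

Choose $\eta=\varepsilon/(C_0\ell H)$, $B=\widetilde O(1/\varepsilon^2)$, and a multiple $T=\widetilde O(H/\varepsilon^2)$ of $B$, so that $r_\eta+O(r')\le\varepsilon$. In the bisection, estimate $F_\alpha(\bar\mu)$ within $\varepsilon$ from $\widetilde O(1/\varepsilon^2)$ pairs drawn from $\bar\mu$, using Hoeffding's inequality and a union bound over $j$. Accept $\alpha$ if the estimate is at most $2\varepsilon$.

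Every level $\alpha\ge\mathrm{OPT}$ is accepted, and every accepted output has $F_\alpha(\bar\mu)\le3\varepsilon$. The bisection argument and the second part of Theorem 1 then give an $O(\varepsilon)$-solution. Rescale $\varepsilon$ by a constant.

Each round takes $\widetilde O(m)$ time. Each Hedge update and each evaluation sample takes $\widetilde O(m+J)$ time. Summing these costs gives the stated bound. ∎

## G Proof of Proposition 8

Both parts use states $\{0,1\}$. If a policy leaves state $s$ with probability $\beta_s$, then $d^\pi(0)=\beta_1/(\beta_0+\beta_1)$. The solutions in (A3) have range at most $1/(\beta_0+\beta_1)$. We also use
$$
\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')} .
$$

**Part (a).** Let $p=1/H$ and $\kappa=16\varepsilon$. State $0$ has one action, which leaves with probability $p$. State $1$ has $m-1$ actions. Each leaves with probability $p$, except one special action that leaves with probability $(1-\kappa)p$. Let $f$ be the mass of state $0$. Assumptions (A1)–(A3) hold.

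A policy that plays the special action with probability $x$ has value $(1-\kappa x)/(2-\kappa x)$. The derivative in $x$ is at most $-\kappa/4$, so an $\varepsilon$-solution has $x\ge3/4$.

Run the algorithm on the instance with no special action. At least half of the $m-1\ge8$ actions are sampled at most $2N/(m-1)$ times in expectation. At most two actions receive weight at least $3/4$ with probability greater than $1/3$. Choose an action in the first group but not the second, and make it special.

The probability that it receives weight at least $3/4$ must rise from at most $1/3$ to at least $2/3$. Pinsker's inequality and the chain rule give
$$
\frac29\le\frac{2N}{m-1}\cdot4p\kappa^2 .
$$
Hence $N=\Omega(mH/\varepsilon^2)$.

**Part (b).** Each state has actions *move* and *stay*. The action *move* always changes the state, so the diameter is one. The action *stay* leaves state $s$ with probability $p_s$. Consider the instance
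$$
(p_0,p_1)=(\varepsilon+100\varepsilon^2,\ \varepsilon-100\varepsilon^2)
$$
and the instance with these two values exchanged. Writing $\mu(s)$ and $\mu(\textit{move})$ for marginals, let
$$
f(\mu)=\tfrac12|\mu(0)-\mu(1)|+\tfrac12\mu(\textit{move}).
$$

A policy that moves with probability $x_s$ in state $s$ has $\beta_s=x_s+(1-x_s)p_s$. We can make $\beta_0=\beta_1$ by moving with probability at most $400\varepsilon^2$ in one state. So $\mathrm{OPT}\le100\varepsilon^2\le\varepsilon$.

An $\varepsilon$-solution must therefore have $|\mu(0)-\mu(1)|\le4\varepsilon$ and $\mu(\textit{move})\le4\varepsilon$. Both states then have mass at least $0.4$, so $x_0+x_1\le10\varepsilon$ and $\beta_0+\beta_1\le12\varepsilon$. It follows that
$$
|\beta_0-\beta_1|=(\beta_0+\beta_1)\,|\mu(0)-\mu(1)|\le48\varepsilon^2 .
$$
For this policy, exchanging the instances changes $\beta_0-\beta_1$ by $200\varepsilon^2(2-x_0-x_1)>96\varepsilon^2$. So no policy is an $\varepsilon$-solution of both, and the algorithm must distinguish them.

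Each sample contributes $O(\varepsilon^3)$ to the KL divergence between the two instances. Pinsker's inequality gives $N=\Omega(\varepsilon^{-3})$. ∎
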